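# Cube Root Asymptotics for Semiparametric M-Estimators with a Stable First Step

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study estimators that maximize a discontinuous criterion containing a nuisance estimator computed from the same sample. Existing general theory requires the local fluctuations of the criterion to be asymptotically those obtained with the true nuisance parameter. This can fail when the nuisance enters an indicator and its estimation error exceeds $n^{-1/3}$. We prove a cube root limit theorem without this requirement, and without sample splitting or entropy conditions on the nuisance space. The observations are independent. The criterion is bounded and Lipschitz in mean, with a locally quadratic conditional mean and a convergent local covariance. The fitted values are Lipschitz in the parameter, and the squared worst-case influences of the observations on each other's fitted values sum to $O(n^{2/3-\varepsilon})$. The exponent $2/3$ cannot be increased. For partially linear mode regression with bounded symmetric errors, the theorem allows linear smoothers with errors almost as large as $n^{-1/6}$. When their standard deviations are of larger order than $n^{-1/3}$, the estimator has the limit law of the oracle estimator and yet is asymptotically independent of it.

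**Key Words:** Algorithmic stability; Cube root asymptotics; Generated regressors; Martingale approximation; Mode regression; Nuisance parameter; Stochastic equicontinuity.

## 1 Introduction

Let $\widehat\theta$ maximize

$$M_n(\theta)=\frac1n\sum_{i=1}^n m(Z_i,\theta,\widehat h_i(\theta)),\tag{1}$$

where $\widehat h_i(\theta)$ is the fitted value at the $i$th observation of a nuisance function $h_0$. If $m$ contains an indicator and $h_0$ is known, $\widehat\theta$ typically converges at rate $n^{1/3}$, and its limit is the maximizer of a Gaussian process with quadratic drift (Kim and Pollard, 1990). Delsol and Van Keilegom (2020), henceforth DVK, extended this theory to estimated nuisance functions. Their main result, Theorem 3, rests on a stochastic equicontinuity condition, (C3). It says that replacing $h_0$ by a nearby function leaves the centred local criterion asymptotically unchanged.

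That condition is natural when the nuisance is a weight. When the nuisance lies inside the indicator, it is a serious restriction. The local criterion depends only on the observations within a distance of order $n^{-1/3}$ of the discontinuity. A first-step error of larger order moves the discontinuity to a different set of observations, so the feasible and oracle criteria need not be close. Sample splitting would allow one to condition on the first step. With the full sample, however, the observations near the discontinuity also help to determine where it lies.

We derive the limit distribution in this situation. Let $\omega_{ij}$ bound the change in $\widehat h_i$ caused by changing $Z_j$, and put $K_n=\sum_{i\ne j}\omega_{ij}^2$. For least squares on fixed basis functions with bounded responses, $K_n$ is at most a constant times the number of basis functions. We assume independent observations, a bounded criterion that is Lipschitz in mean, fitted values that are Lipschitz in $\theta$, and conditional versions of the usual drift and covariance conditions. The results are as follows.

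* If $K_n=O(n^{2/3-\varepsilon})$ for some $\varepsilon>0$, the cube root limit holds (Theorem 3). The first step may be nonlinear, and even discontinuous, in the data. Its accuracy matters only through the drift and covariance conditions.
* Whenever $K_n/n^{2/3}\to\infty$, even the cube root rate can fail (Proposition 6).
* In a partially linear mode regression with a slow first step, the feasible and oracle estimators are asymptotically independent and identically distributed (Proposition 5). The assumptions of DVK are therefore false in that model, whichever nuisance space is chosen.

Theorem 4 is a version for general rates that contains both our Theorem 3 and that of DVK.

The closest earlier results establish equivalence with an oracle. Chen, Lee and Sung (2014) do so for maximum score with generated regressors. Seo and Otsu (2018, Theorem 2) do so for general discontinuous criteria, when the nuisance is estimated faster than the cube root rate. Bouzebda, Elhattab and Ferfache (2022) study the bootstrap in the framework of DVK. For root-$n$ problems, Chen, Syrgkanis and Austern (2022) use stability to avoid both sample splitting and Donsker conditions. They deduce stochastic equicontinuity from stability, whereas we must treat cases in which it fails.

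Our main tool is a martingale approximation for sums of discontinuous functions of stable statistics. The inequalities of Feldman and Vondrák (2019) and Bousquet, Klochkov and Zhivotovskiy (2020) need the summands themselves to be stable, which indicators are not. We borrow their idea of recursively splitting the sample into blocks. We combine it with a procedure that repeatedly reveals the observations whose contribution is already determined.

Section 2 sets out the framework. Sections 3, 4 and 5 treat consistency, the rate and the limit distribution. Section 6 contains the two examples, and the theorems are proved in the Appendix.

## 2 Notations and definitions

For each $n$, the observations $Z_1,\dots,Z_n$ are independent and take values in standard Borel spaces. Their laws may depend on $i$ and $n$. The set $\Theta\subset\mathbb R^k$ is compact, and $\theta_0$ is an interior point. Each $\widehat h_i(\theta)\in\mathbb R^q$ is a measurable function of the whole sample, and $k,q$ are fixed. We write $\|\cdot\|$ for the maximum norm, $\|\cdot\|_p$ for the $L^p$ norm, and osc for supremum minus infimum. Balls are closed. Suprema and estimators are taken to be measurable.

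Let $E_i$ denote integration over $Z_i$ with the other observations held fixed, and let $\mathrm{Var}_i$ and $\mathrm{Cov}_i$ be the corresponding variance and covariance. Put

$$m_i(\theta)=m(Z_i,\theta,\widehat h_i(\theta)),\qquad \overline M_n(\theta)=\frac1n\sum_{i=1}^nE_i\,m_i(\theta).$$

More generally, consider an array $\phi_i(t)=f_i(Z_i,t,a_i(t))$, where $t$ ranges over a compact set $\mathcal T\subset\mathbb R^k$ and the vectors $a_i(t)$ are functions of the sample. We call it **$K$-regular** if the following conditions hold for all values of the data, with a constant $C_0\ge1$ not depending on $n$.

**(R1)** $|f_i|\le C_0$, $\operatorname{diam}\mathcal T\le C_0$, and $\|a_i(t)-a_i(t')\|\le C_0\|t-t'\|$.

**(R2)** For all $t\in\mathcal T$ and $\delta>0$,
$$E_i\operatorname{osc}\{f_i(Z_i,t',a):t'\in\mathcal T,\ \|t'-t\|\le\delta,\ \|a-a_i(t)\|\le\delta\}\le C_0\delta.$$

**(R3)** There are numbers $\omega_{ij}$ with $\sum_{i\ne j}\omega_{ij}^2\le K$ such that, for $j\ne i$, changing $Z_j$ alone moves $a_i(t)$ by at most $\omega_{ij}$.

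We omit $t$ when $\mathcal T$ is a single point. The letter $C$ denotes constants that do not depend on $n$ or $K$.

**Remark 1**

(i) Suppose $f_i$ is the indicator that an index, uniformly Lipschitz in $(t,a)$, lies in a fixed interval. Then (R2) holds if the fitted index has a uniformly bounded density given the other observations. The condition involves only finite dimensional balls.

(ii) For a linear smoother with a fixed matrix $H$ and responses of bounded range, (R3) holds with $K=C\operatorname{tr}(HH^T)$. If no observation moves any fitted value by more than $\omega$, it holds with $K=n^2\omega^2$. Random designs can be treated conditionally. Condition (R3) does not restrict the influence of $Z_i$ on its own fitted value.

(iii) For identically distributed data and a first step computed from an independent sample, $\overline M_n(\theta)$ is the function $M(\theta,\widehat h)$ of DVK. In general it also includes the own-observation bias familiar from smooth problems (Cattaneo, Jansson and Ma, 2019).

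(iv) Fixed linear combinations and products of finitely many $\phi_i(t)$ are again $K$-regular, with a larger $C_0$, as one sees by concatenating the vectors $a_i(t)$. They may also be multiplied by uniformly bounded functions of $Z_i$. Moreover, (R1) and (R2) give
$$E_i|\phi_i(t)-\phi_i(t')|\le C\|t-t'\|.\tag{2}$$

## 3 Consistency

We use three assumptions.

**(D1)** The array $(m_i)$ is $K_n$-regular on $\Theta$, with $K_n=O(n^{2-\varepsilon})$ for some $\varepsilon>0$.

**(D2)** $\sup_\Theta|\overline M_n-M|=o_P(1)$ for a continuous deterministic function $M$ with unique maximizer $\theta_0$.

**(D3)** $M_n(\widehat\theta)\ge M_n(\theta_0)-o_P(1)$.

The bound in (D1) asks only that the root mean square of the influences decrease like some power of $n$.

**Theorem 1** *If (D1)–(D3) hold, then $\widehat\theta\to\theta_0$ in probability.*

## 4 Rate of convergence

Let $\theta_n\to\theta_0$ be deterministic. Usually $\theta_n=\theta_0$, but other choices can absorb a first-step bias larger than $n^{-1/3}$.

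**(E1)** The array $(m_i)$ is $K_n$-regular on $\Theta$, $\widehat\theta\to\theta_0$ in probability, and $M_n(\widehat\theta)\ge M_n(\theta_n)-O_P(n^{-2/3})$.

**(E2)** There are random vectors $W_n$ and a negative definite matrix $V$ such that, for every $\delta_n\to0$ and uniformly in $\|t\|\le\delta_n$,
$$\overline M_n(\theta_n+t)-\overline M_n(\theta_n)=W_n^Tt+\tfrac12t^TVt+o_P(1)\|t\|^2.$$

**Theorem 2** *If (E1) and (E2) hold, then for every $\varepsilon>0$,*
$$\|\widehat\theta-\theta_n\|\le C\|W_n\|+O_P\big(n^{-1/3}+n^{\varepsilon-1/2}K_n^{1/4}\big).$$

Section 6.2 shows that the last term can be attained, up to the factor $n^\varepsilon$.

## 5 Asymptotic distribution

We add the following assumptions.

**(F1)** $K_n=O(n^{2/3-\varepsilon})$ for some $\varepsilon>0$.

**(F2)** $M_n(\widehat\theta)\ge\sup_\Theta M_n-o_P(n^{-2/3})$, and $n^{1/3}W_n\to w\in\mathbb R^k$ in probability.

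**(F3)** For all $\gamma\ne\gamma'$ there is a number $\sigma^2(\gamma,\gamma')>0$ such that
$$n^{-2/3}\sum_{i=1}^nE_i\big\{m_i(\theta_n+n^{-1/3}\gamma)-m_i(\theta_n+n^{-1/3}\gamma')\big\}^2\xrightarrow{P}\sigma^2(\gamma,\gamma').$$

**Remark 2** Conditions (E2) and (F3) concern first and second moments over a single observation. They correspond to the drift condition (C7) of DVK and to the covariance condition in their Remark 3(vi). We assume neither (C3) nor the weak convergence postulated in their (C9).

**Theorem 3** *Assume (E1), (E2) and (F1)–(F3). Let $\mathbb G$ be the continuous centred Gaussian process with $\mathbb G(0)=0$ and $E\{\mathbb G(\gamma)-\mathbb G(\gamma')\}^2=\sigma^2(\gamma,\gamma')$. Then*
$$n^{1/3}(\widehat\theta-\theta_n)\xrightarrow{\mathcal L}\operatorname*{argmax}_{\gamma\in\mathbb R^k}\Big\{w^T\gamma+\tfrac12\gamma^TV\gamma+\mathbb G(\gamma)\Big\},$$
*where the maximizer exists and is unique almost surely.*

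The argument also permits other rates, and a random drift correlated with the noise. For a sequence $r_n\to\infty$, put
$$\mathbb B_n(\gamma)=r_n^2\{M_n(\theta_n+\gamma/r_n)-M_n(\theta_n)\},\qquad\widehat\gamma=r_n(\widehat\theta-\theta_n).$$
In the next theorem $M_n$ may be any random criterion with locally bounded paths.

**(G1)** $\widehat\gamma=O_P(1)$, and $\mathbb B_n(\widehat\gamma)\ge\sup_{\|\gamma\|\le R}\mathbb B_n(\gamma)-o_P(1)$ for every $R$.

**(G2)** There are $\rho_n\in(0,1]$, $\varepsilon>0$ and arrays $(\phi_i)$ that, for every $R$, are eventually $K_n$-regular on $\{\|t\|\le R\rho_n\}$, with $1+K_n=O(n^{1-\varepsilon}\rho_n)$. Writing
$$\psi_i(\gamma)=(n\rho_n)^{-1/2}\{\phi_i(\rho_n\gamma)-\phi_i(0)\},\qquad \mathbb S_n=\sum_i(\psi_i-E_i\psi_i),$$
the process $\mathbb T_n=\mathbb B_n-\mathbb S_n$ is asymptotically uniformly equicontinuous in probability on every ball.

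**(G3)** There are a continuous function $\Lambda$ and a continuous centred Gaussian process $\mathbb G$ such that $\Lambda+\mathbb G$ has a unique maximizer almost surely, and one of the following holds.

(a) The finite dimensional distributions of $\mathbb B_n$ converge to those of $\Lambda+\mathbb G$.

(b) For each $\gamma$, $\mathbb T_n(\gamma)=\Lambda(\gamma)+\sum_iU_i(\gamma)+o_P(1)$. Here $U_i(\gamma)$ is a centred function of $Z_i$, $\sum_iEU_i(\gamma)^2=O(1)$, and $\sum_iE[U_i(\gamma)^2I(|U_i(\gamma)|>\eta)]\to0$ for all $\eta>0$. Moreover, for all $\gamma,\gamma'$,
$$\sum_i\mathrm{Cov}_i\big(U_i(\gamma)+\psi_i(\gamma),\,U_i(\gamma')+\psi_i(\gamma')\big)\xrightarrow{P}E\,\mathbb G(\gamma)\mathbb G(\gamma').$$

**Remark 3** By Lemmas 4–6 of DVK and the proof of their Theorem 3, their conditions (C1)–(C10) imply (G1), (G2) and (G3)(a) with $\phi_i=0$. That case is the argmax theorem and does not use independence. What is new is the term $\mathbb S_n$, which need not be negligible, and its joint limit with $\mathbb T_n$ under (b).

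**Theorem 4** *If (G1)–(G3) hold, then $\mathbb B_n$ converges weakly to $\Lambda+\mathbb G$ in $\ell^\infty(\{\|\gamma\|\le R\})$ for every $R$, and $\widehat\gamma$ converges in distribution to the maximizer of $\Lambda+\mathbb G$.*

## 6 Examples

### 6.1 Partially linear mode regression

For design points $x_i$ in an arbitrary space, let
$$Y_i=\theta_0^TD_i+g(x_i)+e_i,\qquad D_i=\pi(x_i)+v_i,$$
with $g$ and $\pi$ unknown. Given a deterministic $n\times n$ matrix $H$, put $\widehat Y_i=\sum_jH_{ij}Y_j$ and $\widehat D_i=\sum_jH_{ij}D_j$. We combine the residuals of Robinson (1988) with the criterion of Lee (1989), and let $\widehat\theta$ maximize over $\Theta$
$$\frac1n\sum_iI\big(|Y_i-\widehat Y_i-\theta^T(D_i-\widehat D_i)|\le1\big).$$
The oracle estimator $\widetilde\theta$ uses $EY_i$ and $ED_i$ in place of the fitted values. The first step uses every random variable in the criterion, so conditioning on its inputs would leave no randomness.

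Let $b_i=\sum_jH_{ij}g(x_j)-g(x_i)$ and $\beta_i=\sum_jH_{ij}\pi(x_j)-\pi(x_i)$. We assume:

**(M1)** The pairs $(v_i,e_i)$ are i.i.d., with $v_i$ independent of $e_i$. The vector $v_1$ is bounded and centred, with nonsingular covariance matrix $\Sigma$. The density $f_e$ of $e_1$ is symmetric, compactly supported, continuously differentiable and non-increasing on $[0,\infty)$, with $f_e'(1)<0$.

**(M2)** $\max_i\sum_jH_{ij}^2=O(n^{-1/3-\varepsilon})$ for some $\varepsilon>0$, $\max_i\|\beta_i\|=O(1)$, and $n^{-1}\sum_i(b_i^2+\|\beta_i\|^2)=o(n^{-1/3})$.

**Proposition 5** *Under (M1) and (M2), each of $n^{1/3}(\widehat\theta-\theta_0)$ and $n^{1/3}(\widetilde\theta-\theta_0)$ converges in distribution to the maximizer of $f_e'(1)\gamma^T\Sigma\gamma+\mathbb G(\gamma)$, where*
$$\sigma^2(\gamma,\gamma')=2f_e(1)E|v_1^T(\gamma-\gamma')|.$$
*If also $n^{2/3}\min_i\sum_{j\ne i}H_{ij}^2\to\infty$, they converge jointly to two independent copies of this maximizer.*

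**Proof.** Put $t=\theta-\theta_0$, $\kappa_i=1-H_{ii}$, and
$$A_i=b_i+\sum_{j\ne i}H_{ij}e_j,\qquad B_i=\beta_i+\sum_{j\ne i}H_{ij}v_j,\qquad \widetilde v_i=D_i-\widehat D_i=\kappa_iv_i-B_i.$$
The residual inside the indicator is $\kappa_ie_i-A_i-t^T\widetilde v_i$. By (M2), $\max_i|\kappa_i-1|\to0$ and
$$n^{-1}\sum_iE(A_i^2+\|B_i\|^2)=o(n^{-1/3}).\tag{3}$$
By Hoeffding's inequality, $\Omega_n=\{\max_i\|B_i\|\le C\}$ has probability tending to one for a suitable $C$.

In the term $t^T(D_i-\widehat D_i)$, replace $D_i-\widehat D_i$ by its projection on a large fixed ball. On $\Omega_n$ this changes neither $M_n$ nor $\overline M_n$. The modified residual is uniformly Lipschitz in $\theta$ and the fitted values, and it has a bounded density given $v_i$ and the other observations. Also $\omega_{ij}\le C|H_{ij}|$. The modified array is therefore $K_n$-regular with $K_n=O(n^{2/3-\varepsilon})$.

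Let $\Psi_i(u)=P(|\kappa_ie_1-u|\le1)$ and $\Psi(u)=P(|e_1-u|\le1)$. These functions are even. The function $\Psi_i$ and its first two derivatives converge to those of $\Psi$, uniformly in $u$ and $i$. By (M1), $\Psi$ has its unique maximum at zero, with $\Psi''(0)=2f_e'(1)$. On $\Omega_n$,
$$\overline M_n(\theta_0+t)=n^{-1}\sum_iE_i\Psi_i(A_i+t^T\widetilde v_i).$$
By (3) and the uniform continuity of $\Psi''$, this function and its Hessian converge uniformly in probability to $E\Psi(t^Tv_1)$ and its Hessian. Thus (D2) holds, $\widehat\theta$ is consistent, and (E2) holds with $V=2f_e'(1)\Sigma$ and
$$W_n=-n^{-1}\sum_i\Psi_i'(A_i)B_i.$$
Since $|\Psi_i'(A_i)|\le C|A_i|$, (3) gives $W_n=o_P(n^{-1/3})$.

For large $n$, the two indicators in (F3) differ when $e_i$ falls in one of two intervals of length $n^{-1/3}|\widetilde v_i^T(\gamma-\gamma')|/\kappa_i$. These lie within $Cn^{-1/3}$ of $(A_i\pm1)/\kappa_i$. Together with (3), this proves (F3) with the stated limit. Theorem 3 now applies. The oracle is the case $\kappa_i=1$, $A_i=0$, $B_i=0$ of the same calculation.

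For the joint limit, apply Theorem 3 on $\Theta\times\Theta$ to the sum of the feasible and oracle criteria. It suffices to show that the cross term in (F3) vanishes. A feasible increment and an oracle increment can both be nonzero only if $e_i$ is within $Cn^{-1/3}$ of $\pm1$ and $A_i$ is within $Cn^{-1/3}$ of one of the four numbers $\pm\kappa_i\pm1$.

The variable $A_i$ is independent of $e_i$. A linear combination, with coefficient vector of Euclidean length one, of independent variables with densities at most $L$ has density at most $\sqrt2L$ (Rudelson and Vershynin, 2015, Theorem 1.2). Hence the density of $A_i$ is at most $C(\sum_{j\ne i}H_{ij}^2)^{-1/2}$. The expected absolute cross term is thus at most $Cn^{-1/3}(\min_i\sum_{j\ne i}H_{ij}^2)^{-1/2}$, which tends to zero. □

For instance, let the $x_i$ be i.i.d. uniform on $[0,1]^3$ and independent of the errors, and let $g$ and $\pi$ be Lipschitz. Let $H$ average over the $\lceil n^{2/5}\rceil$ nearest neighbours. By the Chernoff bound and the Borel–Cantelli lemma, the largest neighbourhood radius is almost surely $O(n^{-1/5})$. Under (M1), both conclusions then hold given the design, and hence unconditionally.

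Here the feasible and oracle local criteria differ in the limit by $\mathbb G-\mathbb G'$, where $\mathbb G'$ is an independent copy of $\mathbb G$. This process is not linear in $\gamma$. Under the assumptions of DVK, their Lemma 5 would make the difference linear up to $o_P(1)$. Those assumptions therefore fail in this i.i.d. model.

### 6.2 The exponent 2/3 is optimal

We adapt a parity construction of the kind used for leave-one-out estimates by Kearns and Ron (1999). Let $Z_i=(X_i,Y_i)$ be i.i.d., with $X_i$ uniform on $[-1,1]$ and $P(Y_i=y\mid X_i)=(1-yX_i)/2$ for $y=\pm1$. Take $\Theta=[-1/2,1/2]$, $h_0=0$ and $m(x,y,\theta,a)=yI(x+a\le\theta)$. Then $M(\theta)=(1-\theta^2)/4$ and $\theta_0=0$.

Choose $\omega=\omega_n$ with $n^{2/3}\omega\to\infty$ and $n^{1/3}\omega\to0$. Let $s(x,y)=y$ if $x\le\sqrt\omega$ and $s(x,y)=-y$ otherwise. Put $\widehat h_i=\omega\prod_{j\ne i}s(Z_j)$, and let $\widehat\theta$ maximize $M_n$.

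**Proposition 6** *With $\theta_n=0$ and $K_n=4n^2\omega^2$, all assumptions of Theorem 3 except (F1) hold, and*
$$\liminf_{n\to\infty}P(\widehat\theta\ge\sqrt\omega/2)\ge1/2.$$
*In particular $n^{1/3}\widehat\theta$ is not tight, however slowly $K_n/n^{2/3}$ diverges.*

**Proof.** The fitted value $\widehat h_i$ does not depend on $Z_i$, so regularity holds with $\omega_{ij}=2\omega$. Also $\overline M_n(\theta)=n^{-1}\sum_iM(\theta-\widehat h_i)$. This gives (D2), and (E2) with $V=-1/2$ and $|W_n|\le\omega/2$. Condition (F3) holds with $\sigma^2(\gamma,\gamma')=|\gamma-\gamma'|/2$, and Theorem 1 gives consistency.

Since $|Es(Z_1)|\le1/2$, the event $\{\prod_js(Z_j)=1\}$ has probability tending to $1/2$. On this event $M_n$ equals
$$M_n^*(\theta)=n^{-1}\sum_iY_iI(X_i+\omega s(Z_i)\le\theta).$$
Direct integration gives
$$EM_n^*(\theta)=M(\theta)-\frac{\omega^2}4+\begin{cases}-\omega/2,&\theta\le\sqrt\omega-\omega,\\ \ \ \omega/2,&\theta\ge\sqrt\omega+\omega.\end{cases}$$
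For large $n$ and all $\theta\le\sqrt\omega-\omega$, the mean of $M_n^*(\sqrt\omega+\omega)-M_n^*(\theta)$ is therefore at least $\omega/2+\theta^2/4$.

The array defining $M_n^*$ is $0$-regular. By (5) below, the difference deviates from its mean by at most
$$O_P(n^{-1/3})\big(n^{-1/3}+\sqrt\omega+|\theta|\big)=o_P(1)(\omega+\theta^2),$$
uniformly in $\theta$. So, with probability tending to one, every maximizer of $M_n^*$ exceeds $\sqrt\omega-\omega$. □

We do not know whether $K_n=o(n^{2/3})$ suffices in Theorem 3.

## Appendix: Proofs

For a $K$-regular array, write $S(t)=\sum_i\{\phi_i(t)-E_i\phi_i(t)\}$. The theorems follow from two results proved below, the central limit theorem in Lemma 12 and the inequality of Lemma 11:
$$\Big\|\sup_{t\in\mathcal T,\,\|t-t_0\|\le\delta}|S(t)-S(t_0)|\Big\|_p\le C\big\{(n\delta)^{1/2}+n^\varepsilon(1+K)^{1/2}\big\}.\tag{4}$$
For the array $(m_i)$ we have $S=n(M_n-\overline M_n)$.

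**Proof of Theorem 1.** By (D1) and (4), $\sup_\Theta|S(\theta)-S(\theta_0)|=o_P(n)$. Conditions (D2) and (D3) then give $M(\widehat\theta)\ge M(\theta_0)-o_P(1)$. The maximum of $M$ is well separated, by continuity and compactness. □

**Proof of Theorem 2.** We may take $\varepsilon\le1/6$. Put $d_n=n^{-1/3}+n^{\varepsilon-1/2}(1+K_n)^{1/4}$, and let $R_j$ be the supremum of $n^{-1}|S(\theta)-S(\theta_n)|$ over $\|\theta-\theta_n\|\le2^jd_n$. By (4), $ER_j\le C2^{j/2}d_n^2$. Hence $\Xi_n=d_n^{-2}\sum_{j\ge0}2^{-j}R_j=O_P(1)$, and
$$n^{-1}|S(\theta)-S(\theta_n)|\le\Xi_nd_n(d_n+2\|\theta-\theta_n\|)\qquad\text{for all }\theta\in\Theta.\tag{5}$$
This bound uses only regularity.

Let $x=\|\widehat\theta-\theta_n\|$. By (E1), (E2) and (5), there is a constant $c>0$ such that, with probability tending to one,
$$cx^2\le k\|W_n\|x+\Xi_nd_n(d_n+2x)+O_P(n^{-2/3}).$$
Solving for $x$ gives $x\le C\|W_n\|+O_P(d_n)$. □

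**Proof of Theorem 3.** We check the assumptions of Theorem 4 with $r_n=\rho_n^{-1}=n^{1/3}$, $\phi_i(t)=m_i(\theta_n+t)$ and $U_i=0$. Theorem 2, (F1) and (F2) give (G1). By (E2) and (F2), $\mathbb T_n$ converges in probability to $\Lambda(\gamma)=w^T\gamma+\frac12\gamma^TV\gamma$, uniformly on balls. With (F1), this gives (G2).

By (2), $\sum_i\{E_i\psi_i(\gamma)\}^2=O(n^{-1/3})$. The covariance condition in (G3)(b) thus follows from (F3) by polarization. The limiting covariance is positive semidefinite, so $\mathbb G$ exists.

By (R1) and (2), $\sigma^2(\gamma,\gamma')\le C\|\gamma-\gamma'\|$. Dudley's entropy bound gives a continuous version with $E\sup_{\|\gamma\|\le R}|\mathbb G(\gamma)|\le CR^{1/2}$. Hence $\sum_j2^{-j}\sup_{\|\gamma\|\le2^j}|\mathbb G(\gamma)|$ is almost surely finite, so $\Lambda+\mathbb G$ tends to $-\infty$ and attains its supremum. A continuous Gaussian process on $\mathbb R^k$ with nondegenerate increments almost surely has at most one maximizer (Kim and Pollard, 1990, Lemma 2.6). This proves (G3). □

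**Proof of Theorem 4.** By (4) and (G2), the oscillation of $\mathbb S_n$ on a ball of radius $2\eta$ has $L^p$ norm at most $C\eta^{1/2}+o(1)$. Take the maximum over an $\eta$-net of $\{\|\gamma\|\le R\}$ with $O(\eta^{-k})$ points. The modulus of continuity of $\mathbb S_n$ at $\eta$ then has $L^p$ norm at most $C\eta^{1/2-k/p}+o(1)$. Choosing $p>2k$ shows that $\mathbb S_n$, and hence $\mathbb B_n$, is asymptotically equicontinuous.

Under (G3)(b), apply Lemma 12 with $N=n\rho_n$ to linear combinations of the increments $\phi_i(\rho_n\gamma)-\phi_i(0)$. Its assumptions follow from Remark 1(iv) and (G2). The Cramér–Wold device gives (G3)(a). In either case $\mathbb B_n$ converges weakly on balls.

Finally, choose $R_n\to\infty$ so slowly that (G1) holds with $R=R_n$, and restrict $\mathbb B_n$ to that ball. If processes converge weakly on compact sets to a continuous limit with a unique maximizer, then tight near-maximizers converge in distribution to that maximizer (Van der Vaart and Wellner, 1996, Theorem 3.2.2). This gives the result for $\widehat\gamma$. □

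It remains to prove the lemmas. We first treat symmetric summands that are locally constant in the fitted value.

A **signed system** has an index set $\mathcal I$ with $|\mathcal I|\le n$ and independent coordinates $Y_i=(T_i,\zeta_i)$, where $\zeta_i$ is a fair sign independent of $T_i$. Its summands are
$$\xi_i=\zeta_i\,g_i\big(T_i,a_i(T_i,Y_{-i})\big),\qquad |g_i|\le1,$$
where $Y_{-i}=(Y_j)_{j\ne i}$ and $a_i$ has a fixed dimension, again called $q$. For a symmetric matrix $(w_{ij})$ with zero diagonal, we require:

**(S1)** Changing $Y_j$, $j\ne i$, moves $a_i$ by at most $w_{ij}$.

**(S2)** For every $y_{-i}$ and $\delta>0$, the probability that $g_i(T_i,\cdot)$ is non-constant on the ball of radius $\delta$ about $a_i(T_i,y_{-i})$ is at most $\delta$.

The **weight** of the system is $K=\sum_{i,j}w_{ij}^2$. Freezing the coordinates outside a set $B\subset\mathcal I$ gives a signed system on $B$, of weight $K_B=\sum_{i,j\in B}w_{ij}^2$.

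Fix an integer $p\ge2$ and put $\tau=\log(2q)+2p\log(2n)$. If $X$ is a sum of independent variables with values in $[0,1]$, expanding the product gives $EX^{l+1}\le(EX+l)EX^l$. Consequently
$$\|X\|_p\le EX+p.\tag{6}$$

**Lemma 7** *Consider a signed system of weight $K$, and let $\lambda\ge2$. Define the set of heavy indices by $\mathcal I_h=\{i:\sum_jw_{ij}^2>1/(\lambda^2\tau)\}$, so that $|\mathcal I_h|\le\lambda^2\tau K$. Let $Y^*$ be an independent copy of $Y$. Using auxiliary randomization, one can partition $\mathcal I\setminus\mathcal I_h$ into a free set $\mathcal I_f$ and a retained set $J$ with the following properties.*

*(a) There are functions $c_i\in[-1,1]$ of $(T_i,Y^*)$ such that $\xi_i=\zeta_ic_i$ for all $i\in\mathcal I_f$, outside an event of probability at most $(2n)^{-p}$.*

*(b) The signs $(\zeta_i)$ are independent of $(Y^*,J,(T_i)_{i\in\mathcal I})$.*

*(c) Given $Y^*$, $J$ and $(Y_i)_{i\notin J}$, the summands indexed by $J$ form a signed system. Its weight $K'$ and its cardinality satisfy*
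$$\|K'\|_p\le K+4p/\tau,\qquad \big\||J|\big\|_p\le|\mathcal I|/\lambda+p.$$

**Proof.** Put $a_i^*=a_i(T_i,Y^*_{-i})$ and $c_i=g_i(T_i,a_i^*)$. Retain $i\notin\mathcal I_h$ if $g_i(T_i,\cdot)$ is non-constant on the ball of radius $1/\lambda$ about $a_i^*$. Given $Y^*$, this has some probability $\pi_i\le1/\lambda$, by (S2). Otherwise retain $i$ with probability $(1/\lambda-\pi_i)/(1-\pi_i)$, using an independent coin. Given $Y^*$, the retention indicators $\chi_i$ are independent Bernoulli variables with mean $1/\lambda$. The signs have not been used, which proves (b).

Given $T_i$, each component of $a_i(T_i,Y_{-i})-a_i^*$ is a centred function of the independent coordinates of $(Y_{-i},Y_{-i}^*)$. For $i\notin\mathcal I_h$, its squared bounded-difference constants sum to at most $2/(\lambda^2\tau)$. McDiarmid's inequality gives
$$P\big(\|a_i(T_i,Y_{-i})-a_i^*\|>1/\lambda\big)\le2qe^{-\tau}=(2n)^{-2p}.$$
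For a free index, $g_i(T_i,\cdot)$ is constant on the ball above. A union bound proves (a).

Under the conditioning in (c), the retained coordinates are independent, and each sign is still fair and independent of $T_i$. The new law of $T_i$ has density at most $\lambda$ with respect to the old one. Replace $a_i$ by $\lambda a_i$ and $g_i(t,a)$ by $g_i(t,a/\lambda)$. Then (S2) holds again, and (S1) holds with $\lambda w_{ij}$. Thus
$$K'=\lambda^2\sum_{i,j\notin\mathcal I_h}w_{ij}^2\chi_i\chi_j,\qquad EK'\le K.$$

The coefficients $\lambda^2w_{ij}^2$ in this sum have row and column sums at most $1/\tau$. In the expansion of $E(K')^{l+1}$, fix the first $l$ pairs of indices. The pairs that meet one of them have coefficients summing to at most $4l/\tau$, and all other pairs are independent of them. Hence $E(K')^{l+1}\le(K+4l/\tau)E(K')^l$, which gives the bound on $K'$. The bound on $|J|$ is (6). □

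**Lemma 8** *For every $\alpha\in(1/2,1)$ there is a constant $C=C(\alpha,p)$ such that every signed system satisfies*
$$\Big\|\sum_{i\in\mathcal I}\xi_i\Big\|_p\le C(|\mathcal I|+\tau K)^\alpha.$$

**Proof.** Since $\alpha>1/2$, we can fix an integer $\lambda\ge2$ with $(2\lambda)^{1-\alpha}(4/\lambda)^\alpha\le1/2$. Define the size of a system as $s=|\mathcal I|+\lambda^2\tau K$. For the given $n$ and $q$, let $C_*$ be the supremum of $\|\sum\xi_i\|_p/s^\alpha$ over all nonempty signed systems. It is finite, because $|\sum\xi_i|\le|\mathcal I|\le n$. If $s\le s_0:=5p\lambda^4$, the ratio is at most $s_0$.

Suppose $s>s_0$. Partition $\mathcal I$ into $\lambda$ blocks with $\sum_BK_B\le K/\lambda$. Such a partition exists, because a uniformly random assignment achieves this value in expectation. For each block $B$ separately, freeze the other coordinates and apply Lemma 7.

By parts (a) and (b) and Khintchine's inequality, the sum over the free indices has $L^p$ norm at most $(p|B|)^{1/2}+1$. After freezing all other coordinates, the heavy indices form a system of size at most
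$$x_B=2\lambda^2\tau K_B.$$
By part (c), the retained indices form a system whose random size has $L^p$ norm at most
$$y_B=|B|/\lambda+\lambda^2\tau K_B+5p\lambda^2.$$
By the definition of $C_*$ and Jensen's inequality, these two sums have $L^p$ norms at most $C_*x_B^\alpha$ and $C_*y_B^\alpha$. None of the bounds depends on the frozen values.

Since $s>s_0$, we have $\sum_B(x_B+y_B)\le3s/\lambda+5p\lambda^3\le4s/\lambda$. The triangle inequality and concavity now give
$$\Big\|\sum_i\xi_i\Big\|_p\le(p\lambda|\mathcal I|)^{1/2}+\lambda+C_*(2\lambda)^{1-\alpha}(4s/\lambda)^\alpha\le\big\{(p\lambda)^{1/2}+\lambda+C_*/2\big\}s^\alpha.$$
Therefore $C_*\le\max\{s_0,\,2(p\lambda)^{1/2}+2\lambda\}$. □

**Lemma 9** *Consider a signed system of weight $K$ on $\{1,\dots,n\}$. Let $\varepsilon>0$ and $\Delta=n^\varepsilon(1+K)^{1/2}$. On an enlarged probability space there are a random set $\mathcal I_*$ and variables $c_i\in[-1,1]$, zero on $\mathcal I_*$, with the following properties.*

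*(a) Outside an event of probability at most $C(2n)^{-p}\log(2n)$, we have $\xi_i=\zeta_ic_i$ for all $i\notin\mathcal I_*$.*

*(b) $\|\sum_{i\in\mathcal I_*}\xi_i\|_p\le C\Delta$ and $E|\mathcal I_*|\le C\Delta^2$.*

*(c) If each $x_i$ is a bounded function of $(T_i,c_i)$, then the variables $\zeta_ix_i$, taken in a suitable random order, are martingale differences.*

**Proof.** If $K>n^2$, take $\mathcal I_*=\{1,\dots,n\}$. Otherwise apply Lemma 7 with $\lambda=2$, then apply it conditionally to the retained system, and continue for $L=\lceil\log_2n\rceil$ rounds. Let $J_l$ and $K_l$ be the retained set and its weight after round $l$, with $K_0=K$. By Lemma 7(c) and Minkowski's inequality,
$$\|K_l\|_p\le K+4pL/\tau\le K+C,\qquad \big\||J_L|\big\|_p\le n2^{-L}+2p\le C.$$

Let $\mathcal I_*$ consist of $J_L$ and all the heavy sets. Every other index is free in exactly one round, and takes its $c_i$ from that round. A union bound over the rounds gives (a).

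The heavy set in round $l$ has at most $4\tau K_{l-1}$ elements and weight at most $K_{l-1}$. Apply Lemma 8 conditionally to each heavy set and to $J_L$. We obtain
$$\Big\|\sum_{i\in\mathcal I_*}\xi_i\Big\|_p\le C(L+1)\tau^\alpha(1+K)^\alpha,\qquad E|\mathcal I_*|\le C(L+1)\tau(1+K).$$
Since $K\le n^2$, taking $\alpha$ close to $1/2$ proves (b).

For (c), disclose the variables as follows. In each round, first disclose the copy $Y^*$, the retained set, and the $T_i$ of all indices that leave in that round. Then disclose the signs of those indices, one at a time. After the last round, disclose the $T_i$ for $i\in J_L$, and then their signs one at a time. The index $i$ and the pair $(T_i,c_i)$ are always known before $\zeta_i$ is disclosed. By Lemma 7(b) and (c), $\zeta_i$ is conditionally fair at that moment. □

We pass from regular arrays to signed systems by two standard devices, randomized rounding and symmetrization. Let $\phi_i=f_i(Z_i,a_i)$ be $K$-regular, and divide $f_i$ by $C_0$ so that we may take $C_0=1$. Let $1/\eta$ be a positive integer. Attach to each $Z_i$ an independent uniform variable $u_i\in[0,1)$, and put
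$$f_i^\eta(z,u,a)=\eta\lfloor u+f_i(z,a)/\eta\rfloor,\qquad \phi_i^\eta=f_i^\eta(Z_i,u_i,a_i).$$
Then $|f_i^\eta|\le1$. Averaging $f_i^\eta$ and $|f_i^\eta|$ over $u$ gives $f_i$ and $|f_i|$, and the variance of $f_i^\eta$ over $u$ is at most $\eta|f_i|$. If $f_i(z,\cdot)$ has oscillation $o$ on a ball, then $f_i^\eta(z,u,\cdot)$ is non-constant there with probability at most $o/\eta$.

Let $T_i$ consist of two independent copies $(Z_i^\pm,u_i^\pm)$ of $(Z_i,u_i)$. The sign $\zeta_i$ selects one as the observation, and the other becomes a ghost $(Z_i',u_i')$. The ghost sample is an independent copy of the sample. A prime on a summand with index $i$ means that the $i$th observation alone is replaced by its ghost, also inside $a_i$. Writing $a_i^\pm$ for $a_i$ evaluated with $Z_i=Z_i^\pm$, we have
$$\xi_i:=\tfrac12\{\phi_i^\eta-(\phi_i^\eta)'\}=\tfrac12\zeta_i\{f_i^\eta(Z_i^+,u_i^+,a_i^+)-f_i^\eta(Z_i^-,u_i^-,a_i^-)\}.\tag{7}$$

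Regard the right side as a function of $(2/\eta)(a_i^+,a_i^-)$. Then (R2) gives (S2), and (R3) gives (S1) with $w_{ij}=(2/\eta)\max(\omega_{ij},\omega_{ji})$. So (7) is a signed system of weight at most $8K/\eta^2$. The same is true with $|f_i^\eta|$ in place of $f_i^\eta$.

**Lemma 10** *Let $(\phi_i)$ be $K$-regular, and suppose that $\sum_iE_i|\phi_i|\le N$ for all values of the data. For every integer $p\ge2$ and every $\varepsilon>0$,*
$$\Big\|\sum_i(\phi_i-E_i\phi_i)\Big\|_p\le C\{N^{1/2}+n^\varepsilon(1+K)^{1/2}\},$$
*where $C$ depends only on $p,\varepsilon,q$ and $C_0$.*

**Proof.** Take $\eta=1$ and $\Delta=n^\varepsilon(1+K)^{1/2}$. Put $A=\sum_i|\phi_i^\eta|$ and $A'=\sum_i|(\phi_i^\eta)'|$. Given the sample, the terms of $A'$ are independent, so (6) gives $\|A'\|_p\le N+p$.

For any signed system of weight at most $8K$, Lemma 9 and Burkholder's inequality yield
$$\Big\|\sum_i\xi_i\Big\|_p\le C\Big\|\sum_ic_i^2\Big\|_{p/2}^{1/2}+C\Delta\le C\Big\|\sum_i|\xi_i|\Big\|_p^{1/2}+C\Delta.\tag{8}$$
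Applying this to the system built from $|f_i^\eta|$ gives
$$\|A-A'\|_p\le C(\|A\|_p+N+p)^{1/2}+C\Delta.$$
It follows that $\|A\|_p\le C(N+\Delta)$.

Now apply (8) to the system (7). Since $2\sum_i|\xi_i|\le A+A'$ and $\Delta\ge1$, we get $\|\sum_i\xi_i\|_p\le C(N^{1/2}+\Delta)$. The sum in the statement equals $2E[\sum_i\xi_i\mid Z_1,\dots,Z_n]$, so Jensen's inequality completes the proof. □

**Lemma 11** *Every $K$-regular array satisfies (4) for all $t_0\in\mathcal T$, $\delta>0$, $p\ge1$ and $\varepsilon>0$, with $C$ depending only on $p,\varepsilon,k,q$ and $C_0$.*

**Proof.** We may assume that $\delta\le C_0$ and that $p$ is an integer with $p>2k$ and $k/p<\varepsilon/2$. Put $\Delta=n^{\varepsilon/2}(1+K)^{1/2}$. Choose $\delta2^{-l}$-nets $\mathcal T_l$ in $\{t\in\mathcal T:\|t-t_0\|\le\delta\}$, with $\mathcal T_0=\{t_0\}$ and $|\mathcal T_l|\le C2^{kl}$. Let $L\ge0$ be the smallest integer with $\delta2^{-L}\le1/n$, so that $2^L\le Cn$. Chaining, (2) and Lemma 10 give
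$$\Big\|\max_{t\in\mathcal T_L}|S(t)-S(t_0)|\Big\|_p\le C\sum_{l=1}^L2^{kl/p}\{(n\delta2^{-l})^{1/2}+\Delta\}\le C\{(n\delta)^{1/2}+n^{k/p}\Delta\}.$$

It remains to control increments over distances at most $1/n$. Fix $t\in\mathcal T_L$, and let $o_i(z,a;s)$ be the oscillation of $f_i(z,\cdot,\cdot)$ on the ball of radius $s$ about $(t,a)$ in $\mathcal T\times\mathbb R^q$. With $b=C_0/n$, put
$$f_i^*(z,a)=b^{-1}\int_b^{2b}o_i(z,a;s)\,ds,\qquad\phi_i^*=f_i^*(Z_i,a_i(t)).$$
By (R1), $\phi_i^*\ge|\phi_i(t')-\phi_i(t)|$ whenever $\|t'-t\|\le1/n$. By (R2), $\sum_iE_i\phi_i^*\le C$.

We check that $(\phi_i^*)$ is $K$-regular. For $r\le b$, the oscillation of $f_i^*(z,\cdot)$ on the ball of radius $r$ about $a$ is at most
$$b^{-1}\int_b^{2b}\{o_i(z,a;s+r)-o_i(z,a;s-r)\}\,ds\le(2r/b)\,o_i(z,a;3b).$$
For $r>b$ it is at most $o_i(z,a;3r)$. In both cases its $E_i$-mean at $(Z_i,a_i(t))$ is at most $6C_0r$, as required.

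Lemma 10 therefore gives
$$\Big\|\sup_{\|t'-t\|\le1/n}|S(t')-S(t)|\Big\|_p\le\Big\|\sum_i(\phi_i^*+E_i\phi_i^*)\Big\|_p\le C\Delta.$$
Taking the maximum over $t\in\mathcal T_L$ costs a factor $Cn^{k/p}$, and (4) follows. □

**Lemma 12** *Let $(\phi_i)$ be $K_n$-regular. Suppose that $\sum_iE_i|\phi_i|\le CN$ for all values of the data, where $N=N_n$ satisfies $1+K_n=O(n^{-\varepsilon}N)$ for some $\varepsilon>0$. Let $U_i$ be centred functions of $Z_i$ that satisfy $\sum_iEU_i^2=O(1)$ and the Lindeberg condition in (G3)(b). Put $X_i=U_i+N^{-1/2}\phi_i$. If $\sum_i\mathrm{Var}_iX_i$ converges in probability to a constant $\sigma^2$, then*
$$\sum_i(X_i-E_iX_i)\xrightarrow{\mathcal L}\mathcal N(0,\sigma^2).$$

**Proof.** By Lindeberg truncation and recentring, we may assume that $\max_i|U_i|+N^{-1/2}\le b_n$ for constants $b_n\to0$. This changes the sum and the sum of conditional variances by $o_P(1)$. After rescaling, we may also take $C_0=1$. Put $y_i=X_i-X_i'$.

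We first show that $\sum_iy_i^2\to2\sigma^2$ in probability. Treat $(Z_i,Z_i')$ as the $i$th observation. Then
$$y_i^2=(U_i-U_i')^2+b_nN^{-1/2}Q_i,$$
where $(Q_i)$ is $K_n$-regular by Remark 1(iv) and $|Q_i|\le C(|\phi_i|+|\phi_i'|)$. The sum of the first terms has variance $O(b_n^2)$. By Lemma 10, the sum of the second terms differs from the sum of their conditional means by $O_P(b_n)$. The conditional mean of $y_i^2$ given the other observations is $2\mathrm{Var}_iX_i$. This proves the claim.

Take $1/\eta=\lceil n^{\varepsilon/4}\rceil$, and define $y_i^\eta$ like $y_i$ but with the rounded summands. Given both samples, the errors $y_i^\eta-y_i$ are independent and centred. Hence
$$E\Big\{\sum_i(y_i^\eta-y_i)\Big\}^2=E\sum_i(y_i^\eta-y_i)^2\le C\eta\to0.\tag{9}$$

Apply Lemma 9 to the system (7), with $\varepsilon/8$ in place of $\varepsilon$. Its weight is at most $8K_n/\eta^2$, so $\Delta^2=O(n^{-\varepsilon/4}N)$. Put
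$$x_i=U_i(Z_i^+)-U_i(Z_i^-)+2N^{-1/2}c_i.$$
Outside the exceptional event, $y_i^\eta-\zeta_ix_i=2N^{-1/2}\xi_iI(i\in\mathcal I_*)$. By Lemma 9(b), both the sum of these differences and the sum of their squares are $o_P(1)$. With (9), this yields
$$\sum_iy_i=\sum_i\zeta_ix_i+o_P(1),\qquad\sum_ix_i^2\xrightarrow{P}2\sigma^2,\qquad\max_i|x_i|\le2b_n.$$

The sum of a martingale difference array is asymptotically centred normal if its terms are bounded by a null sequence and its sum of squares converges in probability to a constant, which is then the limiting variance (McLeish, 1974, Theorem 2.3). The case of a zero limit follows by appending an independent normalized sum of signs. By Lemma 9(c), we conclude that $\sum_iy_i\xrightarrow{\mathcal L}\mathcal N(0,2\sigma^2)$.

Finally, write $\sum_iy_i=S-S'$, with $S=\sum_i(X_i-E_iX_i)$ and $S'=\sum_i(X_i'-E_iX_i)$. Given the sample, $S'$ is a sum of independent, centred and uniformly small terms, whose total variance tends to $\sigma^2$ in probability. For each real $z$, its conditional characteristic function therefore tends to $e^{-z^2\sigma^2/2}$ in probability. It follows that
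$$e^{-z^2\sigma^2/2}\,Ee^{\mathrm izS}=Ee^{\mathrm iz(S-S')}+o(1)\to e^{-z^2\sigma^2}.$$
Thus $Ee^{\mathrm izS}\to e^{-z^2\sigma^2/2}$. □

## References

Bousquet, O., Klochkov, Y. and Zhivotovskiy, N. (2020). Sharper bounds for uniformly stable algorithms. *Conference on Learning Theory*. arXiv:1910.07833.

Bouzebda, S., Elhattab, I. and Ferfache, A.A. (2022). General M-estimator processes and their m out of n bootstrap with functional nuisance parameters. *Methodology and Computing in Applied Probability*, **24**, 2961-3005.

Cattaneo, M.D., Jansson, M. and Ma, X. (2019). Two-step estimation and inference with possibly many included covariates. *Review of Economic Studies*, **86**, 1095-1122.

Chen, L.-Y., Lee, S. and Sung, M.J. (2014). Maximum score estimation with nonparametrically generated regressors. *Econometrics Journal*, **17**, 271-300.

Chen, Q., Syrgkanis, V. and Austern, M. (2022). Debiased machine learning without sample-splitting for stable estimators. arXiv:2206.01825.

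Delsol, L. and Van Keilegom, I. (2020). Semiparametric M-estimation with non-smooth criterion functions. *Annals of the Institute of Statistical Mathematics*, **72**, 577-605. Numbering refers to the version of February 23, 2015.

Feldman, V. and Vondrák, J. (2019). High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. *Conference on Learning Theory*. arXiv:1902.10710.

Kearns, M. and Ron, D. (1999). Algorithmic stability and sanity-check bounds for leave-one-out cross-validation. *Neural Computation*, **11**, 1427-1453.

Kim, J. and Pollard, D. (1990). Cube root asymptotics. *Annals of Statistics*, **18**, 191-219.

Lee, M.-J. (1989). Mode regression. *Journal of Econometrics*, **42**, 337-349.

McLeish, D.L. (1974). Dependent central limit theorems and invariance principles. *Annals of Probability*, **2**, 620-628.

Robinson, P.M. (1988). Root-N-consistent semiparametric regression. *Econometrica*, **56**, 931-954.

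Rudelson, M. and Vershynin, R. (2015). Small ball probabilities for linear images of high-dimensional distributions. *International Mathematics Research Notices*, **2015**, 9594-9617.

Seo, M.H. and Otsu, T. (2018). Local M-estimation with discontinuous criterion for dependent and limited observations. *Annals of Statistics*, **46**, 344-369.

Van der Vaart, A.W. and Wellner, J.A. (1996). *Weak Convergence and Empirical Processes.* Springer, New York.
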